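# Decision Stumps on Real-valued Features through a Single Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Leboeuf, LeBlanc and Marchand that the VC dimension of decision stumps on $\ell$ real-valued features is $\max\{d:\binom{d}{\lfloor d/2\rfloor}\le 2\ell\}$. These authors bound the number of ways in which stumps can split $m$ examples. They show that the bound is attained in three ranges of parameters, by three constructions, one of which uses the Hamiltonicity of odd graphs. We replace all three by one perfect matching, which exists by an elementary exchange argument. The construction works for every $m$ and $\ell$, so it also proves their conjecture that the bound is always exact. We add brief proofs of their bounds for general trees on real-valued features.

## 1. Introduction

A decision stump compares one feature with one threshold. Every node of a decision tree on real-valued data makes such a comparison, so the number of ways in which stumps can split a sample is the starting point for measuring the capacity of trees.

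Leboeuf, LeBlanc and Marchand (2020, 2022) proved that, for $m$ examples and $\ell$ features, this number is at most

$$\frac12\sum_{j=1}^{m-1}\min\left\{2\ell,\binom mj\right\}.$$

They established equality when $2\ell\le m$, when $2\ell\ge\binom m{\lfloor m/2\rfloor}$ and when $m\le7$, and conjectured it in general. The second case gives the exact VC dimension of stumps.

Our goal is a simpler proof of this theorem. The idea is to view a feature as a path in a graph whose vertices are subsets of the sample. One perfect matching of this graph then supplies all $\ell$ features at once. The proof relies on no outside theorem, needs no table of small cases, and gives equality for all $m$ and $\ell$.

Section 2 reviews earlier proofs and the origin of our tools, and Section 3 fixes the notation. Section 4 states the theorem and derives the VC dimension. Section 5 treats general trees. The construction is in Appendix A.

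## 2. Related Work

Yıldız (2015) determined the VC dimension of stumps on binary features. Gey (2018) considered real-valued features with the labels of the two leaves fixed, and obtained the value $\max\{d:\binom d{\lfloor d/2\rfloor}\le\ell\}$. In her setting, a feature contributes only the initial segments of the order it induces. A stump also uses the final segments, and the difficulty is to make good use of both ends of one order.

Leboeuf et al. (2022, Appendix A) handle each of their three cases separately. For $2\ell\le m$ they give a cyclic construction, and for $m\le7$ they list permutations. For $2\ell\ge\binom m{\lfloor m/2\rfloor}$ they pair up disjoint $\lfloor m/2\rfloor$-sets, then reach the smaller sets with Hall's theorem. When $m$ is odd, their pairing comes from the theorem of Mütze, Nummenpalo and Walczak (2018) on Hamiltonian cycles in odd graphs, with the Petersen graph checked by hand.

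That pairing could also be taken from the fact that a connected vertex-transitive graph has a matching missing at most one vertex (Lovász and Plummer, 1986). This substitution would leave the other two constructions in place and the conjecture open. We use instead the exchange argument behind that fact, known as Gallai's lemma (Gallai, 1963), in a larger graph that need not be vertex-transitive.

Our other tools are classical too. Encoding disjoint chains as a matching goes back to Fulkerson (1956), and exchanges along alternating paths to Berge (1957). The injection of Lemma 5 is the lexicographic, or bracketing, map of Aigner (1973) and Greene and Kleitman (1976). The representation of a sample by permutations, the upper bound, and the use of such an injection to reach small sets all follow Leboeuf et al.

What we add is the graph of Appendix A, which handles every $m$ and $\ell$ together. We know of no earlier proof of the conjecture.

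## 3. Mathematical Setting

A sample consists of $m$ examples in $\mathbb R^\ell$, which we identify with $[m]=\{1,\dots,m\}$. We write $\overline A=[m]\setminus A$.

A *tree class* $T$ consists of all binary decision trees of a fixed shape. Each internal node chooses a test $x_i\le\theta$ and the child that receives the examples passing it. Each leaf chooses a label. *Stumps* are the trees with two leaves.

A tree *realizes* the partition of the sample obtained by grouping the examples that receive the same label. Following Leboeuf et al., the *partitioning function* $\pi^c_T(m)$ is the maximum, over samples of size $m$, of the number of partitions into $c$ nonempty parts realized by members of $T$ with labels in $[c]$.

A sample is *shattered* if $T$ produces all of its binary labelings, that is, if all $2^{m-1}-1$ partitions into two parts are realized. The largest size of a shattered sample is $\operatorname{VCdim}T$.

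## 4. Analysis of Decision Stumps

**Theorem 1 (Partitioning function of decision stumps).** *For all $m,\ell\ge1$, the class $T$ of stumps on $\ell$ real-valued features satisfies*

$$\pi^2_T(m)=\frac12\sum_{j=1}^{m-1}\min\left\{2\ell,\binom mj\right\}.$$

The proof is in Appendix A. The statement contains the bound of Leboeuf et al. (2022, Section 5.1), their three cases of equality and their conjecture.

**Corollary 2 (VC dimension of decision stumps).** *The VC dimension of stumps on $\ell$ real-valued features is $\max\{d:\binom d{\lfloor d/2\rfloor}\le2\ell\}$.*

*Proof.* We have $2^{m-1}-1=\frac12\sum_{j=1}^{m-1}\binom mj$. By Theorem 1, some sample of size $m$ is therefore shattered exactly when none of these binomial coefficients exceeds $2\ell$. ∎

**Remark.** With $n$ labels, the growth function of stumps is $n+n(n-1)\pi^2_T(m)$, so Theorem 1 determines it as well.

## 5. Analysis of General Decision Trees

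For completeness, we also prove the two results of Leboeuf et al. (2022, Section 6.1) on general trees. Neither is needed for Theorem 1. The first proof condenses theirs: counting the set sent to the left, rather than the unordered split, removes the case analysis.

**Theorem 3 (Recursive bound for decision trees).** *Let $T$ be a tree class on $\ell$ real-valued features whose subtrees $T_l,T_r$ have $L_l,L_r$ leaves. If $m\le L_l+L_r$, then $\pi^c_T(m)$ is the number of all partitions of $[m]$ into $c$ parts. Otherwise,*

$$\pi^c_T(m)\le2^{-\delta}\sum_{j=L_l}^{m-L_r}\min\left\{2\ell,\tbinom mj\right\}\sum_{\substack{1\le a,b\le c\\a+b\ge c}}\tbinom a{c-b}\tbinom b{c-a}(a+b-c)!\;\pi^a_{T_l}(j)\,\pi^b_{T_r}(m-j),$$

*where $\delta=1$ if $T_l=T_r$ and $\delta=0$ otherwise.*

*Proof.* Breaking ties within a feature destroys no split, so assume there are no ties. A tree with at least as many leaves as examples can then isolate every example: the root sends at most $L_l$ of them left and at most $L_r$ right, and we recurse. Such a tree produces every labeling, which proves the first claim.

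Let $m>L_l+L_r$. Fix a realized labeling, and let $A$ be the set that the root sends left. If $|A|<L_l$, move the threshold until $|A|=L_l$. The right subtree still labels its remaining examples correctly, and the left subtree can produce any labeling of $A$. Arguing likewise on the other side, we may assume $L_l\le|A|\le m-L_r$.

There are at most $\min\{2\ell,\binom mj\}$ choices of $A$ of size $j$. A realized partition into $c$ parts restricts to partitions of $A$ and $\overline A$ realized by the subtrees, with $a$ and $b$ parts, say. It is recovered by pairing $a+b-c$ parts of the first with parts of the second, which can be done in $\binom a{c-b}\binom b{c-a}(a+b-c)!$ ways. Finally, if $T_l=T_r$, each partition is counted for both $A$ and $\overline A$. ∎

The second result follows from the standard direct count, without the recursion.

**Proposition 4 (VC dimension of decision trees).** *A tree class with $L$ leaves on $\ell$ real-valued features has VC dimension at most $2L\log_2(8L\ell)$.*

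*Proof.* The rule at a node selects one of at most $2\ell(m-1)+2\le2\ell m$ subsets of the sample. Shattering thus requires $2^m\le2^L(2\ell m)^{L-1}\le(4\ell m)^L$. With $x=m/L$, this gives $2^x\le4L\ell x\le8L\ell\,2^{x/2}$, so $x\le2\log_2(8L\ell)$. ∎

## 6. Conclusion

One perfect matching yields a sample on which stumps realize as many splits as possible, of every size simultaneously. This gives an elementary proof of the formula for their VC dimension and determines their growth function. We have not considered categorical features, for which Leboeuf et al. (2022) make a similar conjecture in the ordinal case.

## Appendix A. Proof of the formula for stumps

### A.1 Permutations and the upper bound

Sorting the sample by each feature, with ties broken arbitrarily, gives $\ell$ permutations of $[m]$. Call a set an *end* if it is an initial or final segment of one of them, and let $e_j$ be the number of ends of size $j$. Then $e_j=e_{m-j}$ and

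$$e_j\le\min\left\{2\ell,\binom mj\right\}.\tag{1}$$

Both parts of a partition realized by a stump are ends. Hence stumps realize at most $\frac12\sum_{j=1}^{m-1}e_j$ partitions into two parts, and exactly that many if there are no ties. Any $\ell$ permutations come from a sample without ties: take positions as feature values. It remains to find $\ell$ permutations with equality in (1) for all $j$.

### A.2 The construction

The case $m=1$ is trivial, so let $m\ge2$ and $h=\lfloor m/2\rfloor$. We may assume $2\ell\le\binom mh+1$. Indeed, equality in (1) for $\ell=\lceil\frac12\binom mh\rceil$ already makes every set an end, and further permutations can be arbitrary.

We use two classical lemmas, both proved in Section A.3. Lemma 5 gives an injection $u$ that adds one element to each set of size less than $m/2$. Lemma 6 concerns maximum matchings. We call a vertex *avoidable* if some maximum matching misses it.

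**Step 1. The graph.** Let $k$ be the largest integer with $0\le k<m/2$ and $\binom mk\le2\ell$. If $k<h$, then

$$2\ell\le\binom m{k+1}.\tag{2}$$

This follows from the choice of $k$, unless $k+1=m/2$, when it holds because $\binom m{m/2}$ is even.

The vertices of the graph $G$ are the sets $A\subseteq[m]$ with $k\le|A|<m-k$, together with $2\ell-\binom mk$ extra vertices called *jokers*. Its edges are as follows.

- Two sets are adjacent if they are disjoint and their union omits at most one element of $[m]$.
- Each joker is adjacent to all sets of size $m-1-k$.

Call the $k$-sets and the jokers *terminals*, and the other vertices *inner*. There are $2\ell$ terminals, and the inner vertices come in complementary pairs. So $G$ has an even number of vertices.

**Step 2. The graph has a perfect matching.** Call the sets of size $h$ *middle* sets. From every other set in $G$, draw an arrow to a neighbor:

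$$A\to\overline{u(A)}\quad\text{if }|A|<h,\qquad\qquad A\to\overline A\quad\text{if }|A|>h.$$

Heads of the first kind have size at least $m-h$, and heads of the second kind are smaller, so all heads are distinct. Also draw arrows from the jokers to distinct sets of size $m-1-k$ that are not yet heads. If $k<h$, there are enough of these by (2). If $k=h$, there is at most one joker and no other arrow.

Along the arrows, sizes advance through the list $k,\ m-1-k,\ k+1,\ m-2-k,\ \dots,\ h$. The arrows therefore form disjoint paths that finish at middle sets. Taking the first, third, fifth, … edge of each path gives a matching that misses only middle sets. By Lemma 6(a), some maximum matching $M$ also misses only middle sets.

Suppose that $M$ is not perfect. By parity, it misses two middle sets $A$ and $B$. We join them by a path of avoidable vertices, contradicting Lemma 6(b).

Two middle sets $X,Y$ that differ by exchanging one element have the common neighbor $\overline{X\cup Y}$. Hence some path $Q$ from $A$ to $B$ uses only sets of sizes $h$ and $m-1-h$. Permuting $[m]$ preserves $G$, so if one set is avoidable, then so are all sets of its size. In particular, all middle sets are avoidable. If $m$ is odd, then $m-1-h=h$ and $Q$ is the required path.

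If $m$ is even, then $\overline A$ is a neighbor of $A$, so $M$ matches it to some vertex $C\ne A$. This $C$ is an $(h-1)$-set or a joker. It is avoidable, since we can match $\overline A$ to $A$ instead. If $C$ is an $(h-1)$-set, $Q$ is again the required path. If $C$ is a joker, take the path $A,C,B$. Thus $M$ is perfect.

**Step 3. The permutations.** Add to $M$ a new edge between each inner set and its complement. Terminals now have degree 1 and inner vertices have degree 2. The result therefore consists of $\ell$ disjoint paths that pair up the terminals, and possibly some cycles. Two complementary sets matched by $M$ form a cycle of length two, so they lie on no path.

Replace each joker by any $k$-set disjoint from its partner in $M$. On the paths, every edge of $M$ now joins two disjoint sets whose union omits exactly one element. These edges alternate with complementations, so each path reads

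$$A_k,\ \overline{A_{k+1}},\ A_{k+1},\ \overline{A_{k+2}},\ \dots,\ A_{m-k-1},\ \overline{A_{m-k}},$$

where $A_k\subset A_{k+1}\subset\dots\subset A_{m-k}$ and $|A_j|=j$.

Define recursively a *standard order* on each set $D$ of size at most $k$. If $D=u(D')$, list $D'$ in standard order and then the added element. Otherwise, list $D$ increasingly. This is well defined because $u$ is injective.

Turn each path into a permutation as follows. List $A_k$ in standard order, then the elements added along the chain one by one, then $\overline{A_{m-k}}$ in reverse standard order. Every set on the path is an initial or final segment of this permutation.

- For $k<j<m-k$, each of the $\ell$ disjoint paths has two inner vertices of size $j$, namely $A_j$ and $\overline{A_{m-j}}$. So $e_j=2\ell$.
- For $j\le k$, every $j$-set $D$ is an initial segment of the standard order of the $k$-set $u^{k-j}(D)$, which is a terminal. So $e_j=e_{m-j}=\binom mj$.

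Equality holds in (1) for all $j$, which proves Theorem 1. ∎

For example, $m=4$ and $\ell=3$ give $k=1$ and two jokers $\star,\star'$. Writing sets without braces, one perfect matching produces the paths $(1,23,14,2)$, $(3,24,13,4)$ and $(\star,34,12,\star')$. Replacing $\star$ by $1$ and $\star'$ by $4$, we obtain the permutations $1432$, $3124$ and $1234$, which realize all seven splits.

### A.3 Two classical lemmas

**Lemma 5.** *There is an injection $u$, defined on the subsets of $[m]$ of size less than $m/2$, such that $u(A)$ is $A$ with one element of $[m]$ added.*

*Proof.* For $0\le s\le m$, let $f_A(s)=s-2|A\cap[s]|$. Let $\mu$ be the maximum of $f_A$, first attained at $t$. Since $f_A(m)>0=f_A(0)$, we have $t\ge1$, and $t\notin A$ because $f_A$ increases at $t$. Put $u(A)=A\cup\{t\}$.

The function $f_{u(A)}$ is at most $\mu-1$ before $t$, equals $\mu-1$ at $t-1$, and is at most $\mu-2$ from $t$ on. So $t-1$ is its last maximizer. Hence $u(A)$ determines $t$, and therefore $A$. ∎

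**Lemma 6.** *In a finite graph:*

*(a) the vertices covered by any one matching are all covered by some maximum matching;*

*(b) no maximum matching misses two distinct vertices joined by a path of avoidable vertices.*

*Proof.* Suppose that a matching $M$ covers a vertex $w$ and a maximum matching $M'$ misses it. The component of $w$ in $M\cup M'$ is an alternating path starting at $w$. Its last edge is in $M'$, since otherwise it could be used to enlarge $M'$. Its last vertex $w'$ is therefore missed by $M$. *Swapping* the edges of $M$ and $M'$ along this path preserves the size of both matchings. It makes $M'$ cover $w$ in place of $w'$, and $M$ cover $w'$ in place of $w$.

(a) Given $M$, choose a maximum matching $M'$ that covers as many of the vertices of $M$ as possible. If it missed one of them, a swap would improve it.

(b) Take a counterexample with a shortest path $v_0,\dots,v_r$, and let $M$ be a maximum matching missing $v_0$ and $v_r$. We have $r\ge2$ because $M$ is maximum, and $M$ covers $v_1$ because $r$ is minimal. Swap with a maximum matching that misses $w=v_1$. Then $M$ becomes a maximum matching that misses $v_1$ and at least one of $v_0,v_r$. This is a shorter counterexample. ∎
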